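\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\e}{\epsilon}
\newcommand{\as}{\alpha^{*}}
\newcommand{\aopt}{\alpha_{\mathrm{opt}}}
\newcommand{\Ac}{\bar A}

\title{Optimal Concentration Bounds for Transductive Learning\\
and Sampling without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper determines how far the bounded-differences inequality behind
  transductive stability bounds can be improved. For functions of $m$ points
  drawn without replacement from $N=m+u$ points, it shows that the
  sub-Gaussian constant of Cortes, Mohri, Pechyony, and Rastogi can be lowered
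  to $mu/(N-1)$ for all $m$ and $u$. An example shows that this is exactly the
  best constant when $N$ is even, and the best up to a factor $1-N^{-2}$ when
  $N$ is odd. Equivalently, the result gives the sub-Gaussian constant of every
  Johnson graph on an even ground set. The analysis also yields the exact
  maximal variance of a function with bounded differences and, for $m=u$, the
  exact exponent of its worst-case large deviations.
\end{abstract}

\tableofcontents

\section{Introduction}

In the \emph{transductive} model of \citet{vapnik}, a fixed set of $N=m+u$
points is split at random into $m$ training points and $u$ test points. The
split is the only source of randomness. Learning guarantees in this model
therefore rest on concentration bounds for functions of a random subset. The
functions of interest, such as the generalization gap of an algorithm, are
seldom sums over the sample. Typically, all that is known about them is that
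they vary little when a training point is exchanged with a test point.

This paper is concerned with the best bound that holds under that assumption
alone. Following \citet{ep06}, \citet[Theorem~5]{cmpr} proved that a function
$\phi$ varying by at most $c$ under an exchange satisfies
\begin{equation}
\label{eq:old}
\Pr\big[\phi-\E[\phi]\ge\e\big]\le\exp\Big[\frac{-2\e^2}{\alpha(m,u)c^2}\Big],
\qquad
\alpha(m,u)=\frac{mu}{N-1/2}\,\frac{1}{1-1/(2\max\{m,u\})}.
\end{equation}
All of their generalization bounds are derived from this inequality, which also
underlies the Rademacher bounds of \citet{ep09}. Its proof controls the moment
generating function of $\phi$ by a martingale argument. For $m\le u$, that
argument gives the slightly smaller constant $u^2\sum_{j=u}^{N-1}j^{-2}$, which
to our knowledge has remained the best available. Later approaches through
transport \citep{samson} or the entropy method \citep{sambale} cover other
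classes of functions but give larger constants for this one.

The question of the best constant has also arisen in two other areas. For sums,
\citet{serfling} and \citet{bardenet} obtained the constants $m(u+1)/N$ and
$(m+1)u/N$, and Serfling raised the question of matching the finite-population
factor of the variance, see \citep{greene}. The recent work of \citet{leekim} on
weighted sums relies on the martingale constant above and leaves a gap with the
lower bound given by the variance. In graph theory, the optimal constant is four
times the \emph{sub-Gaussian constant} \citep{abs,bht} of the Johnson graph.
Sub-Gaussian constants are known exactly for complete graphs, paths, even
cycles, and their products. \citet{yancey} reviews these results and gives upper
bounds for levels of the Boolean lattice.

We show that the bound on the moment generating function, and with it
(\ref{eq:old}), holds for all $\phi$, $m$, and $u$ with the constant
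\[
\as=\as(m,u)=\frac{mu}{N-1},
\]
and that the former fails for any smaller constant when $N$ is even. Since
$\as=\sum_{j=u}^{N-1}\frac{u(u-1)}{j(j-1)}$ for $2\le m\le u$, this is strictly
below the martingale constant in that whole range. The numerical gain is small:
$\as\ge(1-\frac{1}{2N})\,\alpha(m,u)$, with equality for $m=u$. The content of
the result is that this gain is available for every nonlinear function at every
sample size, and that for even $N$ nothing further is.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:general} reduces the
problem to a class of monotone integer-valued functions. It then finds the
maximal variance, which gives the lower bound, and proves a non-Gaussian tail
bound. For $m=u$ and deviations proportional to $m$, that bound is exponentially
smaller than (\ref{eq:old}) and its exponent is optimal.

Section~\ref{sec:counting} studies the functions that count the training points
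in a fixed set. For sums, convexity reduces the problem to these functions, but
we know of no such reduction in general. We prove instead a quantitative
comparison, which is effective for functions close to a counting function.

Finally, Section~\ref{sec:optimal} proves the main result by induction on $N$.
Either there is a point on which one can condition without losing anything in
the constant, or the function is close enough to a counting function for the
comparison to apply. That section also gives the resulting transductive
stability bound.

\section{Definitions}
\label{sec:def}

Let $m,u\ge1$, $N=m+u$, and $X=\{1,\ldots,N\}$.

\subsection{Sampling set-up}

The training set $S$ is a uniformly random subset of $X$ of size $m$. Without a
subscript, $\E$, $\Pr$, and $\Var$ refer to this distribution. Two sets of the
same size are \emph{neighbors}, written $S\sim S'$, when $|S\setminus S'|=1$.
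This relation defines the Johnson graph.

\begin{definition}[Optimal constant]
  A real function $\phi$ of $S$ is \emph{$c$-Lipschitz} if
  $|\phi(S)-\phi(S')|\le c$ whenever $S\sim S'$. We denote by $\aopt(m,u)$ the
  smallest $\alpha$ such that
  \[
  \ln\E\big[e^{t(\phi-\E[\phi])}\big]\le\frac{\alpha t^2}{8}
  \]
  for all $1$-Lipschitz functions $\phi$ and all real $t$.
\end{definition}

The letter $W$ always denotes a set of size $m-1$, and $W+i$ stands for
$W\cup\{i\}$. For $i,j\notin W$, we write
\[
\Delta_{ij}g(W)=g(W+i)-g(W+j).
\]
Sums over $W$ run over the sets for which the summand is defined. If
$g_i=\sum_{S\ni i}g(S)$, then
\begin{equation}
\label{eq:marginals}
\sum_W\Delta_{ij}g(W)=g_i-g_j.
\end{equation}

\subsection{Regular functions and drift}

\begin{definition}[Regular function]
  An integer-valued function $f$ of $S$ is \emph{regular} if
  $\Delta_{ij}f(W)\in\{0,1\}$ for all $i<j$ and all $W$ avoiding $i$ and $j$.
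\end{definition}

Regular functions are $1$-Lipschitz. The basic examples are the \emph{counting
functions} $f_a(S)=|S\cap\{1,\ldots,a\}|$. Restricting a regular function to the
sets that contain a given point, or to those that do not, gives a regular
function on the other $N-1$ points. Taking complements and reversing the order
of $X$ also preserves regularity, and exchanges $m$ and $u$. We may thus assume
$m\le u$ when convenient.

For $t>0$, we use throughout the abbreviations
\[
w=e^t,\qquad v=w-1,\qquad x=\frac t4,\qquad
\theta=\tanh x=\frac{\sqrt w-1}{\sqrt w+1}.
\]

\begin{definition}[Drift]
  The \emph{tilted distribution} of $f$ is the probability distribution
  $\nu(S)\propto e^{tf(S)}$. The \emph{drift} of $f$ is
  \[
  D(f)=\E_\nu[f]-\E[f]=\frac{d}{dt}\ln\E\big[e^{t(f-\E[f])}\big].
  \]
\end{definition}

When $f$ is regular, its tilted distribution satisfies
\begin{equation}
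\label{eq:ratio}
\nu(W+j)\le\nu(W+i)\le w\,\nu(W+j)\qquad\text{for } i<j.
\end{equation}
The inclusion probabilities $\nu_i=\nu(i\in S)$ are then non-increasing in $i$.
We set $\zeta_i=\nu_i-m/N$, so that $\sum_i\zeta_i=0$.

\section{General bounds for Lipschitz functions}
\label{sec:general}

\subsection{Reduction to regular functions}

The reduction combines random rounding with the shifting technique of extremal
set theory, see \citep{frankl}.

\begin{lemma}
\label{lem:shift}
  For any $1$-Lipschitz function $\phi$ and any convex
  $\Psi\colon\mathbb{R}\to\mathbb{R}$, there is a regular function $f$ such that
  $\E[\Psi(\phi-\E[\phi])]\le\E[\Psi(f-\E[f])]$.
\end{lemma}
\begin{proof}
  The functions $\lfloor\phi+s\rfloor$, $s\in[0,1)$, are $1$-Lipschitz and their
  average over $s$ is $\phi$. By Jensen's inequality, one of them, say $f$,
  satisfies the inequality claimed. We now rearrange the values of $f$ to make
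  it regular.

  Fix $i<j$ and let $\tau$ be the transposition of $i$ and $j$. Define
  $f'=\max(f,f\circ\tau)$ on the family $\{S: j\in S\Rightarrow i\in S\}$, and
  $f'=\min(f,f\circ\tau)$ on the family $\{S: i\in S\Rightarrow j\in S\}$. The
  two definitions agree on the intersection. The function $f'$ is obtained by
  sorting each pair of values $f(W+i),f(W+j)$, so it has the same distribution
  as $f$. Two neighbors either lie in a common family or form such a pair, so
  $f'$ is $1$-Lipschitz. If $f'\ne f$, the operation strictly decreases
  $\sum_Sf(S)\sum_{k\in S}k$. There are finitely many rearrangements of $f$, so
  we eventually reach one that no pair $i<j$ modifies. That function is regular.
\end{proof}

\subsection{Maximal variance and lower bound}

The next lemma represents a covariance through the solution of a Poisson
equation. This is a standard device, used for concentration by
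\citet{chatterjee}, for example.

\begin{lemma}
\label{lem:cov}
  Let $f$ be $1$-Lipschitz and let $g$ satisfy $\Delta_{ij}g\ge0$ for all $i<j$.
  Then,
  \[
  \sum_Sg(S)\big(f(S)-\E[f]\big)\le\frac1N\sum_{i<j}(g_i-g_j)
  =\frac1N\sum_{l=1}^{N-1}l(N-l)(g_l-g_{l+1}).
  \]
\end{lemma}
\begin{proof}
  Let $LF(S)=\sum_{S'\sim S}(F(S)-F(S'))$. The Johnson graph is connected, so
  $LF=f-\E[f]$ has a solution $F$. The sets $W+i$ and $W+j$ are neighbors and
  have $N-2$ common neighbors. Their remaining neighbors are the sets $W'+i$ and
  $W'+j$ respectively, where $W'\sim W$ avoids $i$ and $j$. Thus,
  \[
  \Delta_{ij}f(W)=N\Delta_{ij}F(W)
  +\sum_{W'\sim W}\big[\Delta_{ij}F(W)-\Delta_{ij}F(W')\big].
  \]
  Evaluating this at a set $W$ maximizing $\Delta_{ij}F$ shows that
  $\Delta_{ij}F\le1/N$. The quantity to be bounded is
  $\sum_Sg(S)LF(S)=\sum_{i<j}\sum_W\Delta_{ij}g(W)\,\Delta_{ij}F(W)$, and the
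  inequality follows from (\ref{eq:marginals}). The equality holds because
  there are $l(N-l)$ pairs with $i\le l<j$.
\end{proof}

\begin{theorem}[Maximal variance]
\label{thm:var}
  The maximum of $\Var[\phi]$ over $1$-Lipschitz functions is
  $\as\lfloor N^2/4\rfloor/N^2$, and it is attained by $f_{\lfloor N/2\rfloor}$.
  In particular, $\aopt\ge\as$ if $N$ is even and $\aopt\ge(1-N^{-2})\as$ if
  $N$ is odd.
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:shift}, it suffices to bound the variance of a regular
  function $f$. Let $g=f/\binom Nm$. By (\ref{eq:marginals}), the $g_i$ are
  non-increasing and $g_1-g_N\le\binom{N-2}{m-1}/\binom Nm=\as/N$.
  Lemma~\ref{lem:cov} then gives
  \[
  \Var[f]\le\frac{\lfloor N^2/4\rfloor}{N}(g_1-g_N)
  \le\frac{\lfloor N^2/4\rfloor}{N^2}\,\as.
  \]
  The variable $f_a(S)$ is hypergeometric with variance $\as a(N-a)/N^2$, which
  gives equality for $a=\lfloor N/2\rfloor$. Letting $t\to0$ in the definition
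  of $\aopt$ shows that $\aopt\ge4\Var[f_a]$.
\end{proof}

\subsection{Large deviation bound}

\begin{lemma}
\label{lem:clique}
  Every regular function $f$ satisfies $D(f)\le\frac{m(u+1)}{N}\,\theta$.
\end{lemma}
\begin{proof}
  Fix $W$. The $u+1$ sets $W+i$ are pairwise neighbors, so $f$ takes at most two
  consecutive values on them. Say that $k$ of them have probability $w\lambda$
  under $\nu$ and that the other $k'$ have probability $\lambda$. By the
  Cauchy-Schwarz inequality, $(wk+k')(k'+k)\ge(\sqrt w+1)^2kk'$. Hence,
  \[
  \sum_{i<j}\Delta_{ij}\nu(W)=(w-1)\lambda kk'
  \le\theta(u+1)\lambda(wk+k')=\theta(u+1)\sum_{i\notin W}\nu(W+i).
  \]
  Summing over $W$ gives $\sum_{i<j}(\nu_i-\nu_j)\le\theta m(u+1)$. We conclude
  by Lemma~\ref{lem:cov} with $g=\nu$.
\end{proof}

For $s\in[0,1]$, let
$I(s)=\frac12[(1+s)\ln(1+s)+(1-s)\ln(1-s)]=\sup_{y\ge0}(sy-\ln\cosh y)$.

\begin{theorem}[Large deviations]
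\label{thm:ld}
  Let $\bar\alpha=(mu+\min\{m,u\})/N$. For any $1$-Lipschitz function $\phi$ and
  any $\e\in[0,\bar\alpha]$,
  \[
  \Pr\big[\phi-\E[\phi]\ge\e\big]\le\exp\big[-4\bar\alpha\,I(\e/\bar\alpha)\big].
  \]
  For $m=u$ the exponent is optimal: for every $s\in(0,1)$,
  \[
  \lim_{m\to\infty}\frac1m\ln\,\sup_\phi\,
  \Pr\big[\phi-\E[\phi]\ge sm/2\big]=-2I(s),
  \]
  where the supremum is over $1$-Lipschitz functions.
\end{theorem}
\begin{proof}
  Assume $m\le u$. Integrating Lemma~\ref{lem:clique} in $t$ and using
  Lemma~\ref{lem:shift} gives
  $\ln\E[e^{t(\phi-\E[\phi])}]\le4\bar\alpha\ln\cosh(t/4)$ for $t\ge0$. Markov's
  inequality and optimization over $t$ prove the first claim. When $m=u$, we
  have $\bar\alpha=(m+1)/2$, which gives the upper bound in the limit. For the
  lower bound, take $\phi=f_m$, whose mean is $m/2$, and
  $k=\lceil(1+s)m/2\rceil$. By Stirling's formula,
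  $\Pr[f_m=k]=\binom mk^2/\binom{2m}{m}=\exp[-2mI(s)+o(m)]$.
\end{proof}

In the same regime, (\ref{eq:old}) gives the exponent $s^2$, whereas
$2I(s)=s^2+s^4/6+\cdots$. For small deviations, however, Theorem~\ref{thm:ld}
only yields the constant $\bar\alpha$, which exceeds $\as$ when $m,u\ge2$. The
next two sections close this gap.

\section{Analysis of counting functions}
\label{sec:counting}

In this section we assume $2\le m\le u$ and fix $a\in\{1,\ldots,N-1\}$. Let
$b=N-a$, $A=\{1,\ldots,a\}$, $\Ac=X\setminus A$, and $Y=f_a(S)$. We denote by
$\nu^*$ the tilted distribution of $f_a$, by $\E^*$ the corresponding
expectation, and by $D_a=D(f_a)>0$ the drift. Define $\gamma$, $\mu$, and
$\sigma$ by
\[
\gamma=\frac{b-a}{N},\qquad\mu=\frac{u-m}{N-2}\in[0,1),\qquad
\as x=(1+\sigma)D_a.
\]
Thus, $\sigma$ is the relative margin by which $f_a$ satisfies the bound
$D(f)\le\as x$ that we seek for all regular functions. A set with $Y=k$ has
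$U(k)$ neighbors with $Y=k+1$ and $V(k)$ neighbors with $Y=k-1$, where
\[
U(k)=(a-k)(m-k),\qquad V(k)=k(b-m+k).
\]

\subsection{Drift of counting functions}

Under $\nu^*$, the variable $Y$ has the extended hypergeometric distribution.
The following proof starts from classical moment relations for that
distribution, see \citep{harkness}.

\begin{lemma}
\label{lem:count}
  Let $\eta=\gamma-\mu\theta$, $q=\frac13-\frac{(1-\mu)^2}{N-1}$, and
  $Q=\eta^2+q\theta^2$. Then,
  \begin{equation}
  \label{eq:sigma}
  \sigma\ge\frac{Q-\gamma^2\theta^2/3}{1-\gamma^2}
  \ge\frac{(N-4)\,\theta^2}{3(N-1)}.
  \end{equation}
  In particular, $\sigma\ge0$ and $D_a\le\as x$.
\end{lemma}
\begin{proof}
  Let $p(k)=\binom ak\binom{b}{m-k}$ and
  $p'(k)=\binom{a-1}{k}\binom{b-1}{m-1-k}$. Then,
  \[
  U(k)p(k)=V(k+1)p(k+1)=ab\,p'(k).
  \]
  The distribution proportional to $w^kp'(k)$ has mean
  $y'=\frac{(a-1)(m-1)}{N-2}+D'$, where $D'$ is the drift of $f_{a-1}$ for the
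  sizes $(m-1,u-1)$. Writing $U,V$ for $U(Y),V(Y)$, we obtain
  \begin{equation}
  \label{eq:moments}
  \E^*[V]=w\,\E^*[U],\qquad\E^*[YU]=y'\,\E^*[U],\qquad
  \E^*[(Y-1)V]=y'\,\E^*[V].
  \end{equation}
  Let $Y_0=Y-am/N$, so that $\E^*[Y_0]=D_a$, and let $M=\E^*[U+V]$. Expanding
  $U$ and $V$ gives
  \begin{equation}
  \label{eq:UV}
  V-U=NY_0,\qquad U+V=2Y_0^2+(N-2)\gamma\mu Y_0+\tfrac12(1-\gamma^2)mu.
  \end{equation}
  The first relation in (\ref{eq:moments}) now reads $M=ND_a\coth(t/2)$. The
  difference of the other two reads $N\E^*[YY_0]-\frac12(M+ND_a)=y'ND_a$, that
  is,
  \[
  2\,\E^*[Y_0^2]=\frac MN+D_a\Big(1+2y'-\frac{2am}{N}\Big)
  =\frac MN+D_a(\gamma\mu+2D').
  \]
  We substitute this in the expectation of the second identity of (\ref{eq:UV})
  and divide by $(N-1)D_a/2$. Since $2\coth(t/2)=\theta+1/\theta$, this gives
  \begin{equation}
  \label{eq:fraction}
  \theta+\frac1\theta
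  =\frac{(1-\gamma^2)(1+\sigma)}{x}+2\gamma\mu+\frac{4D'}{N-1}.
  \end{equation}
  Let $\ell=(1-\mu)^2/(N-1)$. By Lemma~\ref{lem:clique},
  \[
  \frac{4D'}{N-1}\le\frac{4(m-1)u}{(N-1)(N-2)}\,\theta=(1-\mu^2+\ell)\,\theta.
  \]
  Also, $x=\sum_{k\ge0}\theta^{2k+1}/(2k+1)\ge\theta/(1-\theta^2/3)$ because
  $2k+1\le3^k$. Multiplying (\ref{eq:fraction}) by $\theta$ and using these two
  bounds yields
  $(1-\gamma^2)(1+\sigma)(1-\theta^2/3)\ge1-\gamma^2+\eta^2-\ell\theta^2$, or
  equivalently
  \begin{equation}
  \label{eq:almost}
  (1-\gamma^2)(1-\theta^2/3)\,\sigma
  \ge\eta^2-\ell\theta^2+(1-\gamma^2)\theta^2/3=Q-\gamma^2\theta^2/3.
  \end{equation}

  Next, we have $(1-\mu)^2\le1-\gamma^2+\eta^2$. If $|\gamma|\le\mu$, this
  follows from $(1-\mu)^2\le1-\mu^2$. Otherwise $|\eta|\ge|\gamma|-\mu>0$, and
  $1-\gamma^2+(|\gamma|-\mu)^2-(1-\mu)^2=2\mu(1-|\gamma|)\ge0$. Therefore
  $\ell\theta^2\le(1-\gamma^2)\theta^2/(N-1)+\eta^2$, which is the second
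  inequality of (\ref{eq:sigma}). As $N\ge4$, the right-hand side of
  (\ref{eq:almost}) is non-negative. So $\sigma\ge0$, and the factor
  $1-\theta^2/3$ can be dropped, which proves the first inequality.
\end{proof}

\subsection{Comparison with counting functions}

Now let $f$ be any regular function and $\nu$ its tilted distribution. The next
lemma shows that $\nu$ increases the mean of $Y$ by no more than $\nu^*$ does,
and by strictly less when the $\nu_i$ vary within $A$ or within $\Ac$.

\begin{lemma}
\label{lem:slack}
  For every $a$, $\sum_{i\in A}\zeta_i\le D_a$. If $a\le b$, then
  \begin{equation}
  \label{eq:slack}
  \sum_{i\in A}\zeta_i+\frac{b}{N+va}\sum_{i\in A}(\nu_1-\nu_i)
  +\frac{a}{N+vb}\sum_{j\in\Ac}(\nu_j-\nu_N)\le D_a.
  \end{equation}
\end{lemma}
\begin{proof}
  For $i\in A$ and $j\in\Ac$, let $s_{ij}(W)=w\,\nu(W+j)-\nu(W+i)$, which is
  non-negative by (\ref{eq:ratio}). Write $y(W)=|W\cap A|$, and let $\Sigma_k$
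  be the sum of $s_{ij}(W)$ over all such $i,j$ and all $W$ with $y(W)=k-1$.
  Then,
  \[
  \Sigma_k=w\,U(k-1)\,\nu(Y=k-1)-V(k)\,\nu(Y=k)\ge0,
  \]
  and the same expression vanishes for $\nu^*$. Thus $\nu(Y=k)/\nu^*(Y=k)$ is
  non-increasing on the range of $Y$. It follows that a non-decreasing function
  of $Y$ has no larger expectation under $\nu$ than under $\nu^*$. Applied to
  $Y$ itself, this proves the first claim.

  Assume now that $a\le b$. Then $m\le N/2\le b$, and the range of $Y$ is
  $\{0,\ldots,K\}$ with $K=\min\{a,m\}$. We proceed in three steps.

  \emph{Step 1: a better test function.} Let $r=a+m+N/v$ and, for
  $0\le k\le K+1$,
  \[
  z_k=\frac{1}{N+v(a+m-k)}=\frac{1}{v(r-k)}.
  \]
  These numbers are positive and increasing. For $0\le k\le K$, define
  $\psi(k)=V(k)z_k-wU(k)z_{k+1}$. Since $U$ and $V$ are monic quadratic
  polynomials, polynomial division gives
  \[
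  v\,(k-\psi(k))=\text{const}+\frac{wU(r-1)}{r-1-k}-\frac{V(r)}{r-k}.
  \]
  For $1\le k\le K$, the increment of this expression from $k-1$ to $k$ has the
  sign of $wU(r-1)-V(r)\frac{r-1-k}{r+1-k}$. That quantity is non-negative.
  Indeed, $V(r)=rwN/v$ and
  \[
  wU(r-1)=w\Big(m-1+\frac Nv\Big)\Big(a-1+\frac Nv\Big)
  \ge\frac{wN}{v}(r-2)=V(r)\frac{r-2}{r}\ge V(r)\frac{r-1-k}{r+1-k}.
  \]
  Thus $k-\psi(k)$ is non-decreasing. Because $V(0)=U(K)=0$, we have
  $\E_\nu[\psi(Y)]=-\sum_{k=1}^Kz_k\Sigma_k$ and $\E^*[\psi(Y)]=0$. Comparing
  the two expectations of $Y-\psi(Y)$ gives
  \begin{equation}
  \label{eq:step1}
  \sum_{i\in A}\zeta_i+\sum_{k=1}^Kz_k\Sigma_k\le D_a.
  \end{equation}

  \emph{Step 2: a local inequality.} We show that for all $i\in A$ and
  $j\in\Ac$,
  \begin{align}
  \sum_Wz_{y(W)+1}\,s_{ij}(W)\ge{}&
  \sum_Wz_{y(W)+1}\Big(1+\frac{vb}{N}1_{j\in W}\Big)\Delta_{1i}\nu(W)\nonumber\\
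  &+\sum_Wz_{y(W)}\Big(1+\frac{va}{N}1_{i\notin W}\Big)\Delta_{jN}\nu(W).
  \label{eq:local}
  \end{align}
  Each difference on the right is non-negative, and the index of the factor $z$
  in front of it is the common value of $Y$ on its two sets. We group the terms
  according to $Z=W\setminus\{1,i,j,N\}$. Fix $Z$, let $k=|Z\cap A|$, and write
  $[1j]$ for $\nu(Z\cup\{1,j\})$, and similarly for other subsets. Each of the
  inequalities below uses only the monotonicity of $z$ and (\ref{eq:ratio}),
  whose upper bound is applied to the pair $1<N$.

  Suppose first that $i\ne1$ and $j\ne N$. For $|Z|=m-1$ and $|Z|=m-3$, the
  left-hand side has a single term, and respectively
  \begin{align*}
  z_{k+1}\big(w[j]-[i]\big)
  &\ge z_{k+1}\big([1]-[i]\big)+wz_k\big([j]-[N]\big),\\
  z_{k+2}\big(w[1jN]-[1iN]\big)
  &\ge wz_{k+1}\big([1jN]-[ijN]\big)+z_{k+2}\big([1ij]-[1iN]\big).
  \end{align*}
  These bounds suffice, since $w=1+v$. For $|Z|=m-2$ there are two terms, and
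  \[
  z_{k+2}\big(w[1j]-[1i]\big)+z_{k+1}\big(w[jN]-[iN]\big)
  \ge(w+1)\,z_{k+1}\big([1j]-[iN]\big).
  \]
  As $w+1=(1+vb/N)+(1+va/N)$, the last expression is $z_{k+1}$ times
  \[
  \Big(1+\frac{vb}{N}\Big)\Big(([1j]-[ij])+([ij]-[iN])\Big)
  +\Big(1+\frac{va}{N}\Big)\Big(([1N]-[iN])+([1j]-[1N])\Big),
  \]
  in which each of the four differences has at least the weight required by
  (\ref{eq:local}).

  If $i\ne1$ and $j=N$, the last sum in (\ref{eq:local}) vanishes. For $|Z|=m-1$
  and $|Z|=m-2$, we then use respectively
  \[
  w[N]-[i]\ge[1]-[i],\qquad w[1N]-[1i]\ge w\big([1N]-[iN]\big).
  \]
  If $i=1$ and $j\ne N$, the first sum on the right vanishes, and we use
  \[
  w[j]-[1]\ge w\big([j]-[N]\big),\qquad w[jN]-[1N]\ge[1j]-[1N].
  \]
  If $i=1$ and $j=N$, the right-hand side is zero. This proves (\ref{eq:local}).

  \emph{Step 3: summation.} Summing the left-hand side of (\ref{eq:local}) over
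  $i$ and $j$ gives $\sum_kz_k\Sigma_k$. On the right, consider
  $\Delta_{1i}\nu(W)$ and let $k=y(W)+1$. The set $W$ contains $m-k$ points of
  $\Ac$, so the total weight of this difference is
  \[
  z_k\Big(b+\frac{vb}{N}(m-k)\Big)
  =\frac bN\cdot\frac{N+v(m-k)}{N+va+v(m-k)}\ge\frac{b}{N+va}.
  \]
  Similarly, for $\Delta_{jN}\nu(W)$, let $k=y(W)$. The set $W$ misses $a-k$
  points of $A$, and the total weight is
  \[
  \frac aN\cdot\frac{N+v(a-k)}{N+vm+v(a-k)}\ge\frac{a}{N+vm}\ge\frac{a}{N+vb}.
  \]
  Inequality (\ref{eq:slack}) now follows from (\ref{eq:marginals}) and
  (\ref{eq:step1}).
\end{proof}

We can now compare the two drifts. The parameter $\rho$ below equals one when
$f=f_a$, and $1-\rho$ serves as a measure of the distance from $f$ to $f_a$.

\begin{lemma}
\label{lem:compare}
  Assume that $a\le b$, and let
  \[
  \rho=\frac{a^2\zeta_a-b^2\zeta_{a+1}}{ND_a},\qquad
  \kappa=\frac{(\theta+\gamma)^2}{1-\gamma^2}.
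  \]
  Then $\rho\le1$ and $D(f)\le D_a\big[1+\kappa(1-\rho)\big]$.
\end{lemma}
\begin{proof}
  Let $\nu_A$ and $\nu_{\Ac}$ be the averages of the $\nu_i$ over $A$ and $\Ac$.
  Let $\delta_l=\nu_l-\nu_{l+1}\ge0$ and $\delta^*=ND_a/(ab)$. Since
  $a\nu_A+b\nu_{\Ac}=m$,
  \begin{equation}
  \label{eq:averages}
  \nu_A-\frac mN=\frac bN(\nu_A-\nu_{\Ac}),\qquad
  \frac mN-\nu_{\Ac}=\frac aN(\nu_A-\nu_{\Ac}).
  \end{equation}
  Multiplying (\ref{eq:slack}) by $N/(ab)$ thus gives
  \begin{equation}
  \label{eq:slack2}
  \frac{N(\nu_1-\nu_A)}{N+va}+\frac{N(\nu_{\Ac}-\nu_N)}{N+vb}
  \le\delta^*-(\nu_A-\nu_{\Ac}).
  \end{equation}
  Define the non-negative quantities
  \begin{align*}
  \Omega&=(\nu_A-\nu_a)+\frac{N(\nu_1-\nu_A)}{N+va}
  =\sum_{l<a}\frac{N+vl}{N+va}\,\delta_l,\\
  \Omega'&=(\nu_{a+1}-\nu_{\Ac})+\frac{N(\nu_{\Ac}-\nu_N)}{N+vb}
  =\sum_{l>a}\frac{N+v(N-l)}{N+vb}\,\delta_l.
  \end{align*}
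  Inequality (\ref{eq:slack2}) states that $\delta_a+\Omega+\Omega'\le\delta^*$.
  By (\ref{eq:averages}), (\ref{eq:slack2}), and $a\le b$, we also have
  \begin{equation}
  \label{eq:rho}
  (1-\rho)\delta^*=\delta^*-(\nu_A-\nu_{\Ac})+\frac ab(\nu_A-\nu_a)
  +\frac ba(\nu_{a+1}-\nu_{\Ac})\ge\frac ab\,\Omega+\Omega'.
  \end{equation}
  In particular, $\rho\le1$.

  The function $\chi(l)=\frac{N+vl}{l(N-l)}=\frac1l+\frac{w}{N-l}$ is convex on
  $(0,N)$. Its minimum is $(1+\sqrt w)^2/N$, reached at $l=N(1-\theta)/2$. Using
  $a=N(1-\gamma)/2$ and $b=N(1+\gamma)/2$, we find
  \[
  \frac{\chi(a)}{\min\chi}=1+\frac{(\theta-\gamma)^2}{1-\gamma^2},\qquad
  \frac{\chi(b)}{\min\chi}=1+\kappa.
  \]
  If $\theta\le\gamma$, then $\chi$ is decreasing on $(0,a]$. If
  $\theta>\gamma$, then
  $0<\theta-\gamma\le\theta(1-\gamma)\le\frac ab(\theta+\gamma)$. In both cases,
  $\chi(a)/\chi(l)\le1+\frac ab\kappa$ for $1\le l<a$. Lemma~\ref{lem:cov} with
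  $g=\nu$ and (\ref{eq:rho}) now give
  \[
  \frac{N\,D(f)}{ab}\le\sum_l\frac{l(N-l)}{ab}\,\delta_l
  \le\delta_a+\Big(1+\frac ab\kappa\Big)\Omega+(1+\kappa)\Omega'
  \le\delta^*\big[1+\kappa(1-\rho)\big].\qedhere
  \]
\end{proof}

\section{Optimal concentration bounds}
\label{sec:optimal}

\subsection{Drift of regular functions}

We use induction by conditioning on one point, a scheme familiar from
logarithmic Sobolev inequalities \citep{leeyau}. Here we choose the point
according to $f$ and $t$, and we exploit the case where no choice works.

\begin{lemma}
\label{lem:main}
  For all $m,u\ge1$ and $t>0$, every regular function $f$ satisfies
  $D(f)\le\as x$.
\end{lemma}
\begin{proof}
  We argue by induction on $N$ and assume $m\le u$. If $m=1$, then $\as=1$ and
  Lemma~\ref{lem:clique} gives $D(f)\le\theta\le x$. Let $m\ge2$, and suppose
  for a contradiction that $D(f)>\as x$.

  \emph{Step 1: conditioning on a point.} Let
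  $d_i=\E[f\mid i\in S]-\E[f\mid i\notin S]$. For $i\ne j$, let $\pi_{ij}$ be
  the average of $\Delta_{ij}f(W)$ over the $\binom{N-2}{m-1}$ admissible sets
  $W$. Since $\frac{mu}{N^2}d_i$ is the covariance of $f$ and $1_{i\in S}$,
  \begin{equation}
  \label{eq:d}
  \sum_id_i=0,\qquad d_i-d_j=\frac{N}{N-1}\,\pi_{ij},\qquad
  d_i=\frac{1}{N-1}\sum_{j\ne i}\pi_{ij}\le\frac{N-i}{N-1}.
  \end{equation}
  Let $f^1$ and $f^0$ be the restrictions of $f$ to the events $i\in S$ and
  $i\notin S$. Their tilted distributions are the conditional distributions of
  $\nu$. By the induction hypothesis,
  \begin{align*}
  D(f)&=\zeta_id_i+\nu_iD(f^1)+(1-\nu_i)D(f^0)\\
  &\le\zeta_id_i+x\,\frac{\nu_i(m-1)u+(1-\nu_i)m(u-1)}{N-2}
  =\zeta_i(d_i-\mu x)+\frac{mu}{N}\,x.
  \end{align*}
  As $\as-mu/N=\as/N$, our assumption implies
  \begin{equation}
  \label{eq:bad}
  \zeta_i(d_i-\mu x)>\frac{\as x}{N}\qquad\text{for all } i\in X.
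  \end{equation}

  \emph{Step 2: $f$ is close to a counting function.} The $\zeta_i$ are
  non-increasing, sum to zero, and are non-zero by (\ref{eq:bad}). So there is
  an index $a$ with $\zeta_a>0>\zeta_{a+1}$. We use the notation of
  Section~\ref{sec:counting} for this $a$. By Lemmas~\ref{lem:slack}
  and~\ref{lem:count}, $\zeta_a\le D_a/a\le\as x/a$. By (\ref{eq:d}),
  $d_a\le b/(N-1)$. Hence (\ref{eq:bad}) gives $a(N-1)<bN$, that is,
  $(a-b)N<a$. This forces $a\le b$, so Lemma~\ref{lem:compare} applies, with
  $0<\rho\le1$.

  Let $\pi=\pi_{a,a+1}\in[0,1]$. We use (\ref{eq:bad}) for $i=a$ and $i=a+1$,
  and then the Cauchy-Schwarz inequality:
  \[
  \frac{N\pi}{N-1}=d_a-d_{a+1}
  >\frac{\as x}{N}\Big(\frac{1}{\zeta_a}+\frac{1}{|\zeta_{a+1}|}\Big)
  \ge\frac{N\as x}{a^2\zeta_a+b^2|\zeta_{a+1}|}=\frac{1+\sigma}{\rho}.
  \]
  Thus,
  \begin{equation}
  \label{eq:close}
  \pi\rho>\frac{N-1}{N}\,(1+\sigma).
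  \end{equation}

  \emph{Step 3: small cases.} By (\ref{eq:d}),
  $\sum_l\pi_{l,l+1}=\pi_{1N}\le1$. If $\pi=1$, it follows that
  $\Delta_{l,l+1}f=\Delta_{l,l+1}f_a$ for all $l$. Then $f-f_a$ is constant and
  $D(f)=D_a\le\as x$, a contradiction. So $\pi<1$. Since $\Delta_{a,a+1}f$ takes
  values in $\{0,1\}$, this gives $\pi\le1-1/\binom{N-2}{m-1}$. On the other
  hand, $\pi>1-1/N$ by (\ref{eq:close}). Therefore $\binom{N-2}{m-1}>N$, which
  excludes $m=2$ and $(m,u)=(3,3)$. We are left with $m\ge3$ and $N\ge7$.

  \emph{Step 4: the margin $\sigma$ covers the comparison error.} Let $\eta$,
  $q$, and $Q$ be as in Lemma~\ref{lem:count}, and note that $q>0$. We claim
  that
  \begin{equation}
  \label{eq:two}
  \Big(1+\frac{(1+\mu)^2}{q}\Big)(1-\rho)\le1-(N-1)\sigma
  \qquad\text{and}\qquad1+\frac{\mu^2}{q}\le N-4.
  \end{equation}
  Suppose first that $N\ge8$. By (\ref{eq:close}), $N(1-\rho)<1-(N-1)\sigma$.
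  For the first inequality it thus suffices that $(1+\mu)^2\le(N-1)q$, which is
  equivalent to $6\mu^2\le N-7$. This holds because $m\ge3$ and
  $(N-2)^2\ge16(N-6)$:
  \[
  6\mu^2\le\frac{6(N-6)^2}{(N-2)^2}\le\frac38(N-6)\le N-7.
  \]
  The second inequality follows from $3q\ge1-(1-\mu)^2\ge\mu^2$.

  If $N=7$, then $m=3$, $\mu=1/5$, $q=17/75$, and $\pi\le9/10$. In that case
  (\ref{eq:close}) gives $21(1-\rho)<1-20\sigma\le1-6\sigma$. Since
  $1+(1+\mu)^2/q=125/17<21$ and $1+\mu^2/q=20/17<3$, the claim holds again.

  We have $\theta+\gamma=\eta+(1+\mu)\theta$ and $\gamma=\eta+\mu\theta$. By the
  Cauchy-Schwarz inequality and (\ref{eq:two}),
  \[
  (\theta+\gamma)^2(1-\rho)\le\big(1-(N-1)\sigma\big)Q,\qquad
  \gamma^2\le(N-4)Q.
  \]
  The second of these bounds and (\ref{eq:sigma}) give
  $\gamma^2\theta^2/3\le(N-1)\sigma Q$. Using (\ref{eq:sigma}) once more,
  \[
  \kappa(1-\rho)\le\frac{Q-(N-1)\sigma Q}{1-\gamma^2}
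  \le\frac{Q-\gamma^2\theta^2/3}{1-\gamma^2}\le\sigma.
  \]
  Lemma~\ref{lem:compare} then yields $D(f)\le(1+\sigma)D_a=\as x$, which
  contradicts our assumption.
\end{proof}

\subsection{Optimal bounded-differences inequality}

\begin{theorem}[Optimal concentration bound]
\label{thm:main}
  Let $m,u\ge1$, $N=m+u$, and $\as=mu/(N-1)$. Let $S$ be a uniformly random
  subset of size $m$ of a set of $N$ points, and let $\phi$ be a $c$-Lipschitz
  function of $S$, with $c>0$. Then, for all real $t$ and all $\e>0$,
  \[
  \ln\E\big[e^{t(\phi-\E[\phi])}\big]\le\frac{\as c^2t^2}{8},\qquad
  \Pr\big[\phi-\E[\phi]\ge\e\big]\le\exp\Big[\frac{-2\e^2}{\as c^2}\Big].
  \]
  Moreover, $\aopt=\as$ if $N$ is even, and $(1-N^{-2})\as\le\aopt\le\as$ if $N$
  is odd.
\end{theorem}
\begin{proof}
  Replacing $\phi$ by $\pm\phi/c$, we may assume that $c=1$ and $t>0$. By
  Lemma~\ref{lem:shift}, it suffices to prove the first inequality for regular
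  functions, for which it is the integral in $t$ of Lemma~\ref{lem:main}. The
  tail bound follows by Markov's inequality with $t=4\e/\as$. The lower bounds
  on $\aopt$ are those of Theorem~\ref{thm:var}.
\end{proof}

For odd $N$, neither end of the interval is the exact value in general. Indeed,
for $m=1$, \citet{bht} showed that $\aopt=2/(N\ln\frac{N+1}{N-1})$, which lies
strictly between them.

Exact optimality concerns the moment generating function. In the tail bound,
$\as$ is optimal up to a factor $1+o(1)$ as $\min\{m,u\}\to\infty$. This is
because $f_{\lfloor N/2\rfloor}$ is then asymptotically normal with variance
$(1+o(1))\as/4$ \citep{hajek}, and the standard normal tail at $z$ is
$e^{-(1+o(1))z^2/2}$ for large $z$. In the special case of the sample mean of
values in $[0,1]$, the tail bound is $\exp[-2m\e^2/(1-\frac{m-1}{N-1})]$, the
form considered by Serfling.

The theorem has an equivalent transport formulation. \citet{bg} proved that the
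bound $\ln\E[e^{t(\phi-\E[\phi])}]\le Ct^2/2$ holds for all $1$-Lipschitz $\phi$
and all $t$ if and only if $\mathcal W_1(P',P)^2\le2C\,\mathrm{KL}(P'\|P)$ for
all distributions $P'$. Here $P$ is the law of $S$ and $\mathcal W_1$ is the
Wasserstein distance for the metric $|S\setminus S'|$. We thus obtain
\[
\mathcal W_1(P',P)\le\sqrt{\frac{mu}{2(N-1)}\,\mathrm{KL}(P'\|P)},
\]
with the best possible constant when $N$ is even.

\subsection{Application to transductive stability}

Let $\widehat R(h)$ and $R(h)$ be the average square loss of a hypothesis $h$ on
$S$ and on $X\setminus S$. An algorithm is $\beta$-cost-stable if the loss of
its output at each point of $X$ is a $\beta$-Lipschitz function of $S$.

\begin{corollary}
  Let $h$ be the output of a $\beta$-cost-stable algorithm whose losses lie in
  $[0,B^2]$. For any $\delta\in(0,1)$, the following holds with probability at
  least $1-\delta$:
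  \[
  R(h)\le\widehat R(h)+\beta+\Big(2\beta+\frac{B^2(m+u)}{mu}\Big)
  \sqrt{\frac{mu\,\ln(1/\delta)}{2(m+u-1)}}.
  \]
\end{corollary}
\begin{proof}
  \citet[Lemmas~6 and~7]{cmpr} show that $\phi(S)=R(h)-\widehat R(h)$ is
  $c$-Lipschitz with $c=2\beta+B^2(m+u)/(mu)$ and that $|\E[\phi]|\le\beta$. We
  apply Theorem~\ref{thm:main} to this function.
\end{proof}

The extremal function of Theorem~\ref{thm:var} occurs in this setting. For a
fixed hypothesis with loss $0$ on $\lfloor N/2\rfloor$ points and loss $B^2$ on
the others, we have $\beta=0$, and $R(h)-\widehat R(h)$ equals
$c\,f_{\lfloor N/2\rfloor}$ plus a constant. The lower bound on the sub-Gaussian
constant therefore persists when $\phi$ is required to be a generalization gap.

\section{Conclusion}

We showed that arbitrary functions with bounded differences of a sample drawn
without replacement are sub-Gaussian with the finite-population factor that
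appears in the variance of a sum. The constant $mu/(m+u-1)$ is exactly optimal
when $m+u$ is even. For $m=u$ we also found the worst-case large deviation
exponent. Two questions remain open. One is the exact constant for odd $m+u$,
which we located within a relative error of $(m+u)^{-2}$. The other, which would
reduce the first to a hypergeometric computation, is whether a counting function
maximizes the centered moment generating function at every fixed $t$.

\end{document}
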